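# Sparse Portfolios that Never Lag the Market: A Sharp Threshold for Attaining the Bayes Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Sen proposed selecting a fixed number of stocks by Bayesian multiple testing, with the aim of tracking an efficient market and beating an inefficient one. We ask whether any rule meets this aim exactly, and at what cost. In the $k$-factor model with $P$ assets and $n$ days, we construct a rule holding $m$ equally weighted assets whose expected alpha exceeds the market's whenever the alphas are not all equal. The residual variances are bounded, and their correlations are unknown and arbitrary. Under the discrete-mixture prior with $m\asymp P^\gamma$ mispriced assets, we find a sharp threshold. If $\gamma>2/(n-k+1)$, the rule asymptotically earns all the alpha of the Bayes oracle. If $\gamma<2/(n-k+1)$, every rule that never lags the market in expectation earns a vanishing fraction of it. A simpler rule based on data splitting needs no variance bound, but needs one more day.

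## 1 Introduction

An investor who wants to limit estimation error and transaction costs holds only a few of the available assets. Das and Sen (2021) choose these assets by multiple testing in the $k$-factor model. They fix the number of holdings and weight them equally. Their motivation is that such a portfolio should behave like the market when the market is efficient, and do better when it is not.

Their theorems concern the Bayes risk of the tests and do not establish this property. In fact, rules that rank assets by a test statistic can lag the market when residuals are correlated. We therefore ask whether any rule has the property at every parameter value, and whether such a rule can earn as much as the Bayes oracle. The answer to the first question is yes. The answer to the second depends, up to logarithmic factors, on whether
$$m^{(n-k+1)/2}\quad\text{is larger or smaller than}\quad P .$$

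Asymptotic Bayes optimality under sparsity is due to Bogdan et al. (2011). Later work includes horseshoe priors (Datta and Ghosh, 2013), sharp minimax boundaries (Abraham et al., 2024) and one-factor dependence (Ghosh and Chakrabarti, 2026). For selection with a linear payoff, Gupta and Rusmevichientong (2021) and Chen et al. (2025) correct the selection bias by Stein's identity and obtain regret bounds when the noise variances are known. Such bounds allow a small shortfall against a benchmark, which we forbid.

Exact comparisons with a benchmark also have a history. Gupta and Miescke (1986) showed that choosing the largest sample mean can be worse than choosing at random. Börgers et al. (2004) study learning rules that improve the expected payoff in every environment. We know of no earlier result on whether an exact guarantee of this kind is compatible with the sparse Bayes oracle.

The standard route to exactness is to select on one part of the data and test on another (Cox, 1975). Dharamshi et al. (2024) split Gaussian data of unknown covariance by rotating the observations. They also prove that a single such vector cannot be split into independent parts. In our problem, splitting uses up one degree of freedom and misses the threshold. Our main construction selects and tests on the same data.

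Section 2 defines the guarantee, and Section 3 gives two rules that satisfy it. Section 4 proves the threshold, and Section 5 discusses its scope. The Appendix proves the main technical estimate.

## 2 Strategy

The $k$-factor model for the $n\times P$ matrix of excess returns is
$$\mathbf r=XB+\boldsymbol\epsilon,\qquad X=(\mathbf 1\ \ F),\qquad B=(\theta_1\cdots\theta_P).$$
The design $X$ is nonrandom and has rank $k+1$, and $\nu=n-k-1\ge1$. The first coordinate of $\theta_i$ is $\alpha_i$. The null value is $\theta_0=(0,1,0,\dots,0)^\top$. The rows of $\boldsymbol\epsilon$ are independent $N_P(0,\Sigma)$.

Returns are measured in units of a known reference volatility. Fix $\kappa\ge1$ and let
$$\mathcal S=\{\Sigma\succeq0:\ \Sigma_{ii}\le\kappa^2\text{ for all }i\}.$$
The market portfolio $w$ is known, with $\sum_i w_i=1$ and $1/\kappa\le Pw_i\le\kappa$. We write $|\cdot|$ for the Euclidean norm.

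A *rule* chooses $m$ assets, possibly at random, and gives each the weight $1/m$. Let $\pi_i$ be the probability, given the data, that asset $i$ is chosen. For every $\pi\in[0,1]^P$ with sum $m$, there is a random $m$-subset with these inclusion probabilities whose inclusion indicators have pairwise nonpositive covariances (Srinivasan, 2001). It therefore suffices to specify $\pi$. The expected alpha of the rule in excess of the market is
$$G(B,\Sigma)=E\,(\pi/m-w)^\top\alpha .$$

**Definition 1.** A rule is *safe* if $G(B,\Sigma)\ge0$ for all $B$ and all $\Sigma\in\mathcal S$. It is *strictly safe* if, in addition, $G>0$ whenever the $\alpha_i$ are not all equal.

**Remark 1.** When the market itself has zero alpha, the $\alpha_i$ are all equal only if they all vanish. A strictly safe rule then beats every inefficient market in expectation.

**Example.** Suppose a rule holds the $m$ assets with the largest values of a score $h(r_i)$ that has a continuous null distribution. Let the first $m$ assets share one standard normal error series, and let the others share an independent one. If all $\theta_i=\theta_0$, the first group is held with probability $1/2$. Now give that group alpha $-t$. For small $t>0$, not depending on $P$, the probability stays above $1/3$. Hence $G\le-t(1/3-\kappa m/P)$, which is negative when $m/P$ is small.

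We use the following canonical form. Let $q_1,\dots,q_{\nu+1}$ be an orthonormal basis of the orthogonal complement of the columns of $F$, with $q_1$ along the projection of $\mathbf 1$. Let $Y_i\in\mathbb R^{\nu+1}$ have coordinates $q_j^\top(r_i-X\theta_0)$. Let $V_i\in\mathbb R^k$ be defined in the same way from an orthonormal basis of the column space of $F$. Then
$$EY_i=\mu_ie_1,\qquad \mu_i=(\mathbf 1^\top q_1)\,\alpha_i,\qquad \mathbf 1^\top q_1>0 .$$
Let $Y$ and $V$ be the matrices with these rows. All their columns are independent Gaussian vectors with covariance $\Sigma$. For given $\mu$, the mean of $V$ is unrestricted. The prior-free statistic of Das and Sen is $\tilde S_i=|V_i|^2+Y_{i1}^2$.

## 3 Methodology

Throughout, put
$$\ell=\log P,\qquad L=\log(P/m),\qquad \tau=\sqrt{2L}+3 .$$

### 3.1 The split rule

Let $\nu\ge2$, $m\le P/(2\kappa)$ and $0<\delta<1$. Following Dharamshi et al. (2024), form the independent vectors $Y',Y''$ with entries
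$$Y_i'=\sqrt{1-\delta^2}\,Y_{i1}+\delta Y_{i2},\qquad Y_i''=\delta Y_{i1}-\sqrt{1-\delta^2}\,Y_{i2}.$$
Let $b\in\{0,1\}^P$ indicate the $m$ largest values of $\operatorname{sign}(Y_i')(|V_i|^2+Y_i'^2)$. Put $\bar b=b-mw$ and $a=m\min_i w_i$. Let $\varphi$ indicate rejection by the one-sided level-$a$ Student test based on
$$\bar b^\top Y''\Big/\Big\{\sum_{j\ge3}(\bar b^\top Y_{\cdot j})^2/(\nu-1)\Big\}^{1/2}.$$
If this ratio is $0/0$, set $\varphi=a$. The split rule is
$$\pi=mw+\frac{\varphi-a}{1-a}\,\bar b .$$

This vector equals $b$ if $\varphi=1$, and $(mw-ab)/(1-a)$ if $\varphi=0$. So it lies in $[0,1]^P$ and has sum $m$. Given $(V,Y')$, the mean of $\varphi-a$ has the sign of $\bar b^\top\mu$. Hence $G\ge0$ for every covariance matrix, bounded or not.

For example, take $P=500$, $m=25$ and an equally weighted market. The rule holds its 25 candidates if they pass a 5% test. Otherwise it draws 25 assets from the other 475.

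### 3.2 The full-sample rule

Define
$$\tau_i=\{(\tau^2-|V_i|^2)_+\}^{1/2},\qquad \psi_i(y)=\frac1{1+e^{-\ell(y-\tau_i)}} .$$
Thus $\psi_i(Y_{i1})$ is a smoothed indicator of the event $\{Y_{i1}>0,\ \tilde S_i>\tau^2\}$.

Let $\mathbb S$ be the unit sphere of $\mathbb R^{\nu+1}$, with uniform probability measure $do$. For $x=(x_1,\dots,x_P)$ with $x_i\in\mathbb R^{\nu+1}$, and for $o\in\mathbb S$, put
$$y_i=o^\top x_i,\qquad x_i^\perp=x_i-y_io,\qquad v_i=\psi_i(y_i),$$
$$T=\sum_i v_ix_i^\perp,\qquad D=\sum_i\{v_iy_i-2\psi_i'(y_i)|x_i^\perp|^2\}.$$
At $o=e_1$, the vector $T$ is the residual of the candidate portfolio $v$. The number $D$ is its estimated alpha, less a Stein-type allowance for selection bias.

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set
$$\phi_1=\zeta\Big(2-\frac Dm\Big)\,\zeta\Big(1+\ell\Big(\frac{\sum_iv_i}m-1\Big)\Big),\qquad \phi_2=\zeta\Big(\frac{|T|^2}{m\ell}-1\Big),$$
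$$M(x,o)=\phi_1\phi_2\,v,\qquad \bar M(x)=\int_{\mathbb S}M(x,o)\,do .$$
Then $M$ vanishes unless
$$\sum_iv_i<m,\qquad D>m,\qquad |T|^2<2m\ell. \tag{3.1}$$

We apply this to market-adjusted returns, smoothly truncated at $K=\ell^2$:
$$U_i=Y_i-\sum_jw_jY_j,\qquad x_i=R(U_i),\qquad R(u)=u\,(1+|u|^2/K^2)^{-1/2}.$$
For a constant $A$, let $\rho=\min\{1-3/\ell,\ m^{1+\nu/2}/(P\ell^A)\}$. The full-sample rule is
$$g_i=\rho\{M_i(x,e_1)-\bar M_i(x)\}+\frac{mw_i}{\ell}\operatorname{sign}(U_{i1}),\qquad \pi=g+\Big(m-\sum_jg_j\Big)w. \tag{3.2}$$

Subtracting $\bar M$ removes what would be bought on average if the direction of the intercept were random. The sign term is a small tilt whose gain covers the remaining bias. Write
$$\lambda_i=\mu_i-w^\top\mu,\qquad H=\sum_i\min(|\lambda_i|,\lambda_i^2).$$

**Theorem 1.** *There are constants $A(\nu)$, $P_0(\nu,\kappa)$ and $c(\kappa)>0$ with the following property. If $P\ge P_0$ and $1\le m\le P/\ell^2$, then (3.2) defines a rule, and for all $B$ and $\Sigma\in\mathcal S$,*
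$$E\,(\pi/m-w)^\top\mu\ \ge\ \frac{cH}{P\ell}.$$
*In particular, the rule is strictly safe. If $\alpha=0$, then $E\pi=mw$ and $E\|\pi/m-w\|_1\le6/\ell$.*

*Proof.* Take $C$ and $\varepsilon=\ell^Cm^{-\nu/2}$ from Result 1 in the Appendix, and let $A=C+2$. Then $\rho\varepsilon\le m/(P\ell^2)$. Result 1(a) gives $\rho\bar M_i\le mw_i/\ell$ for large $P$. Together with (3.1), this yields
$$-2m/\ell\le\sum_jg_j\le m(1-2/\ell).$$
Therefore $0\le\rho M_i\le\pi_i\le1-3/\ell+2\kappa/\ell^2\le1$. Also $\sum_i\pi_i=m$.

Next, $(\pi-mw)^\top\mu=g^\top\lambda$. The variable $U_{i1}$ is normal with mean $\lambda_i$ and standard deviation at most $2\kappa$. Hence, for some $c'(\kappa)>0$,
$$\lambda_iE\operatorname{sign}(U_{i1})=|\lambda_i|\Pr(|U_{i1}-\lambda_i|<|\lambda_i|)\ge c'\min(|\lambda_i|,\lambda_i^2).$$
Result 1(b) now gives
$$Eg^\top\lambda\ge\frac{mH}{P\ell}\Big(\frac{c'}\kappa-\frac1\ell\Big),$$
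which proves the inequality.

If $\alpha=0$, Result 1(c) gives $Eg=0$ and $E\|g\|_1\le3m/\ell$. Finally, $\|\pi-mw\|_1\le2\|g\|_1$. ∎

**Remark 2.** The rule also tracks an efficient market in mean square. Let the next day's returns be independent of the selection and have bounded second moments. The covariance matrix of the inclusion indicators has zero row sums and nonpositive off-diagonal entries, so it is at most $2\operatorname{diag}(\pi)$. With Theorem 1, this makes the mean squared tracking error $O(1/m+1/\ell)$.

## 4 Asymptotic Optimality

We measure performance under the discrete-mixture prior, in the regime of Bogdan et al. and of Das and Sen where the oracle has nontrivial power. Safety is still required at every parameter value. The symbol $\mathbb E$ includes averaging over the prior.

**Assumption (A).** The number $k$ is fixed, $P\to\infty$, $\Sigma=I$, and independently
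$$\theta_i\sim(1-p)\delta_{\theta_0}+pN_{k+1}(\theta_0,\Lambda_0^{-1}).$$
Further, $p\to0$, $s=Pp\to\infty$ and $1/2\le m/s\le\kappa$. Under the slab, the conditional mean of $(Y_{i1},V_i)$ given $\theta_i$ has covariance $L\Gamma_P$, where $\Gamma_P\to\Gamma\succ0$.

The condition on $m$ leaves room for the oracle set $\{i:\alpha_i>0\}$, whose expected size is $s/2$. For fixed $X$, the last condition says that $\Lambda_0\log(1/p)$ has a positive definite limit.

Let $W\sim N_{k+1}(0,\Gamma)$ and $\omega=E[W_1\mathbf 1\{W_1>0,\ |W|^2>2\}]$. We use two standard facts. First, for large $L$,
$$P\cdot\Pr(\chi_{k+1}>\tau-2)\le me^{-\sqrt L}. \tag{4.1}$$
Second, $\|\mu\|_1/(s\sqrt L)$ and $|\mu|^2/(sL)$ have bounded moments of every order. So $\pi^\top\mu/(s\sqrt L)$ is uniformly integrable for every sequence of rules.

**Definition 2.** The *Bayes oracle* is the rule, safe or not, that maximizes the prior mean of $G$. The *efficiency* of a rule is its prior mean of $G$ divided by that of the oracle.

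Since $\mathbb E\mu=0$, the prior mean of $G$ is a fixed positive multiple of $\mathbb E\pi^\top\mu$.

**Theorem 2.** *Under (A), the Bayes oracle has $\mathbb E\pi^\top\mu=(\omega+o(1))s\sqrt L$. If $\delta\to0$, the vector $b$ of Section 3.1 satisfies $b^\top\mu\ge(\omega-o_{\rm pr}(1))s\sqrt L$.*

*Proof.* On the event $\tilde S_i\le2L$, the posterior odds of the slab are at most
$$\frac p{1-p}\det(I+L\Gamma_P)^{-1/2}e^L=o(1).$$
So any rule holds, in expectation, $o(s)$ slab assets with $\tilde S_i\le2L$. By the Cauchy–Schwarz inequality they contribute $o(s\sqrt L)$ to $\mathbb E\pi^\top\mu$. The other assets contribute at most
$$\sum_i\mathbb E\,\mu_i^+\mathbf 1\{\tilde S_i>2L\}=(\omega+o(1))s\sqrt L.$$

For the reverse bound, note that $b$ is defined for every $\nu\ge1$. Call an asset flagged if $Y_i'>0$ and $|V_i|^2+Y_i'^2>\tau^2$. By (4.1) and the law of large numbers, the number of flagged assets is $\{\frac12\Pr(|W|^2>2)+o_{\rm pr}(1)\}s$. Their $\mu_i$ sum to $(\omega+o_{\rm pr}(1))s\sqrt L$.

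With probability tending to one, $b$ therefore includes all flagged assets, and it includes only assets with $Y_i'>0$. For a slab asset with $Y_i'>0$, the mean $\sqrt{1-\delta^2}\mu_i$ is at least minus the absolute value of its noise. The unflagged holdings thus contribute at least $-O_{\rm pr}(s)$. Uniform integrability completes the proof. ∎

The next theorem limits every safe rule in finite samples. Its proof adapts the classical Neyman structure argument. We use the fact that an exponential family whose natural parameter set has an interior point has a complete natural statistic (Lehmann and Romano, 2005, Theorem 4.3.1).

**Theorem 3.** *Let the rule be safe, let $\Sigma\succ0$, and put $\Delta^2=\mu^\top\Sigma^{-1}\mu$. Then, for every $i$,*
$$E\pi_i\le mw_i\min\Big[C_\nu(1+\Delta)^\nu,\ \Big\{e\Big(1+\frac{\Delta^2}{\nu+1}\Big)\Big\}^{(\nu+1)/2}\Big].$$

*Proof.* Take any covariance in the interior of $\mathcal S$ and any mean of $V$. Apply safety when the only nonzero coordinate of $\mu$ is $\mu_i=\pm t$, and let $t\to0$. This gives $E_0\pi_i=mw_i$, where $E_0$ refers to $\mu=0$.

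In this null family, $(V,YY^\top)$ is complete. The average of $\pi_i(V,YO)$ over a Haar orthogonal matrix $O$ is a function of this statistic, and has null mean $mw_i$. So the average equals $mw_i$ Lebesgue almost everywhere.

Now fix $(\mu,\Sigma)$ as in the statement. The likelihood ratio against $\mu=0$, with the same mean of $V$, is
$$\exp(\mu^\top\Sigma^{-1}Ye_1-\Delta^2/2)\le\exp(|Y^\top\Sigma^{-1}\mu|-\Delta^2/2).$$
Both the right side and the null law are invariant under $Y\mapsto YO$. Averaging over $O$ gives
$$E\pi_i\le mw_i\,e^{-\Delta^2/2}Ee^{\Delta\chi_{\nu+1}}.$$
The factor multiplying $mw_i$ is a constant times $\int_0^\infty r^\nu e^{-(r-\Delta)^2/2}dr$, which gives the first bound. For the second, use $\Delta\chi\le\Delta^2/(2u)+u\chi^2/2$ with $u=\Delta^2/(\nu+1+\Delta^2)$. ∎

We can now prove the main result.

**Theorem 4.** *Assume (A), with $X$ fixed and $s=P^{\gamma+o(1)}$ for some $0<\gamma<1$. Put $\Theta=m^{(n-k+1)/2}/P$.*

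*(i) Every safe rule has efficiency $O(\ell^{\nu/2}\Theta)$.*

*(ii) The full-sample rule, which uses neither $p$ nor $\Lambda_0$, has efficiency at least $(1-o(1))\min(1,\ell^{-A}\Theta)$.*

*Hence the best efficiency of a safe rule tends to $1$ if $\gamma>2/(n-k+1)$. If $\gamma<2/(n-k+1)$, it equals $P^{\gamma(n-k+1)/2-1+o(1)}$, which tends to $0$.*

*Proof.* (i) Apply Theorem 3 conditionally on $B$:
$$\mathbb E\pi^\top\mu\le\frac{C_\nu\kappa m}P\,\mathbb E\{\|\mu\|_1(1+|\mu|)^\nu\}=O\Big(\frac mP(sL)^{\nu/2}s\sqrt L\Big).$$
Divide by the value in Theorem 2.

(ii) Here $L\asymp\ell$. First replace $x_i$ by $x_i^*=R(Y_i)$, take $o=e_1$, and mark the resulting quantities with a star. The sums defining them have independent, identically distributed terms.

Consider a null asset. We have $v_i^*\le P^{-2}$ unless $y_i^*>\tau_i-2$. Since $|y_i^*|\le|Y_{i1}|$, the latter event forces $\tilde S_i^{1/2}>\tau-2$. By (4.1), the null $v_i^*$ have expected total $o(m\ell^{-C})$ for every $C$. As $|x_i^*|\le K$ and $\psi_i'\le\ell\psi_i$, the null assets are negligible in all sums below.

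Consider a slab asset. Outside an event of probability $O(e^{-c\ell})$ we have $|Y_i|\le\ell$, and then $|y_i^*-Y_{i1}|\le1/\ell$. Hence
$$(v_i^*,\ y_i^*/\sqrt L,\ \mu_i/\sqrt L)\Rightarrow(\mathbf 1\{W_1>0,|W|^2>2\},\ W_1,\ W_1).$$
When $|Y_i|\le\ell$ we also have $\psi_i'(y_i^*)\le e\,\psi_i'(Y_{i1})$. Given $V_i$ and the other coordinates of $Y_i$, the density of $Y_{i1}$ is at most one. Since $\int\psi_i'=1$, the slab mean of $\psi_i'(y_i^*)|x_i^{*\perp}|^2$ is $O(1)$.

The inequalities of Chebyshev and Markov now give, in probability,
$$\frac{\sum_iv_i^*}s\to\tfrac12\Pr(|W|^2>2)<\tfrac12,\qquad \frac{D^*}{s\sqrt L}\to\omega,\qquad \frac{\mu^\top v^*}{s\sqrt L}\to\omega .$$
Each term of $T^*$ changes sign when $(Y_{i2},\dots,Y_{i,\nu+1})$ does. The terms are therefore centred, and $\mathbb E|T^*|^2=O(m)$.

We return to $x$. The map $R$ is 1-Lipschitz, so
$$\max_i|x_i-x_i^*|\le\Big|\sum_jw_jY_j\Big|=O_{\rm pr}(P^{-1/2}).$$
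Each $v_i$ and $\psi_i'(y_i)$ thus changes by a factor $1+O_{\rm pr}(\ell P^{-1/2})$, uniformly in $i$. It follows that $T$, $D$ and $\sum_i v_i$ change by $O_{\rm pr}(\ell^6mP^{-1/2})=o_{\rm pr}(\sqrt m)$. So $\phi_1\phi_2=1$ with probability tending to one, and
$$\mathbb E\,\mu^\top M(x,e_1)=(\omega+o(1))s\sqrt L .$$

Finally, $\mathbb E\pi^\top\mu=\mathbb Eg^\top\lambda$, and the sign term contributes a nonnegative amount. By (3.1) and Result 1(a),
$$|M^\top(\lambda-\mu)|\le\frac{\kappa m}P\|\mu\|_1,\qquad |\bar M^\top\lambda|\le\varepsilon(1+\kappa)\|\mu\|_1 .$$
Both bounds have mean $o(s\sqrt L)$. The efficiency is therefore at least $\rho(1-o(1))$. ∎

**Remark 3.** Since $\pi_i\ge\rho M_i$, above the threshold the rule holds an expected fraction $\Pr(|W|^2>2)+o(1)$ of the oracle set. The first paragraph of the proof of Theorem 2 shows that no rule asymptotically holds more.

The last theorem allows $n$ to grow and covers sparser markets.

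**Theorem 5.** *Assume (A).*

*(i) If $\liminf(\nu-1)\log s/(2L)>1$, the split rule with $\delta^2=1/\log s$ has efficiency tending to $1$.*

*(ii) If $\limsup(\nu+1)\log s/(2L)<1$, every safe rule has efficiency tending to $0$.*

*In particular, if $\log s=o(\log P)$, the critical number of days is $(2+o(1))\log P/\log s$.*

*Proof.* (i) We have $|\bar b|^2\le2m$ and $mw^\top\mu=o_{\rm pr}(s\sqrt L)$. By Theorem 2, with probability tending to one the Student statistic has noncentrality at least $c\,(sL/\log s)^{1/2}$.

Put $f=\nu-1$ and $u=sL/\log^2s$. With probability tending to one, the statistic exceeds $\sqrt u$. Its $p$-value is then at most
$$E\exp\{-u\chi_f^2/(2f)\}=(1+u/f)^{-f/2}.$$
This bound decreases in $f$. At $f=2(1+\eta)L/\log s$, with $\eta>0$, it equals $e^{-(1+\eta+o(1))L}$. This is below $a$, since $a\ge e^{-L}/\kappa$. So $\pi=b$ with probability tending to one, and Theorem 2 applies.

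(ii) For a suitable $C$, we have $|\mu|^2\le CsL$ with probability tending to one. The second bound of Theorem 3 increases in $\nu$. For such $\mu$, and at $\nu+1=2(1-\eta)L/\log s$, it gives $E\pi_i\le\kappa e^{-(\eta-o(1))L}$ for all $i$. By uniform integrability, $\mathbb E\pi^\top\mu\le o(s\sqrt L)$. ∎

**Remark 4.** For fixed $n$, part (i) requires $\gamma>2/(n-k)$. The split rule does fail below this value. The likelihood ratio calculation in Theorem 3 bounds its rejection probability by $Ca(1+|\mu|)^{\nu-1}$, whose prior mean then tends to zero. Thus the full-sample rule saves exactly one day, and no safe rule has a lower threshold.

## 5 Discussion

A portfolio of fixed size can track an efficient market and beat every inefficient one in expectation, without knowledge of the residual correlations. Under the discrete-mixture prior, this guarantee asymptotically costs nothing above the threshold $P^{2/(n-k+1)}$, and costs all of the oracle's alpha below it. For 22 trading days and five factors, as in the empirical study of Das and Sen, the threshold is $P^{1/9}$.

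The results have several limits.

- The guarantee concerns expected alpha before transaction costs. The impossibility statements use its exactness.
- The full-sample rule has large logarithmic factors, and its purpose is to identify the threshold. The split rule is the one usable at ordinary market sizes. We report no simulations or backtests.
- Without a variance bound, our results locate the critical exponent only between $2/(n-k+1)$ and $2/(n-k)$.
- A constant covariance matters. If $\Sigma$ may change from day to day, the completeness argument of Theorem 3 applies to the $2^n$ sign changes of the daily errors. It forces $\pi_i\le2^nmw_i$ almost everywhere, so no fixed number of days suffices.

## References

Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52, 1564–1591.

Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39, 1551–1579.

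Börgers, T., Morales, A. J. and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica* 72, 383–405.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

Das, S. and Sen, R. (2021). Sparse portfolio selection via Bayesian multiple testing. *Sankhyā B*. arXiv:1705.01407.

Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. *Bayesian Anal.* 8, 111–132.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

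Gupta, S. S. and Miescke, K. J. (1986). On the problem of finding the largest normal mean under heteroscedasticity. Technical Report 86-27, Purdue University.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67, 220–241.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 286–294.

Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. *Proc. 42nd IEEE FOCS*, 588–597.

## A Appendix

**Result 1.** *There is $C=C(\nu)$ such that the following hold for $P\ge P_0(\nu,\kappa)$ and $1\le m\le P$, for all $B$ and all $\Sigma\in\mathcal S$. Put $\varepsilon=\ell^Cm^{-\nu/2}$ and $x_i=R(U_i)$.*

*(a) $\bar M_i(x)\le\varepsilon$ for all $i$.*

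*(b) $E\,\lambda^\top\{M(x,e_1)-\bar M(x)\}\ge-\varepsilon H$.*

*(c) If $\lambda=0$, then $EM(x,e_1)=E\bar M(x)$.*

We condition on $V$, so that the $\tau_i\ge0$ are constants. The notation $a\lesssim b$ means $a\le\ell^Cb$ for large $P$, with $C$ depending only on $\nu$.

A *field* is a smooth map $o\mapsto x(o)$ on $\mathbb S$ such that each $x_i$, and its first two derivatives along unit-speed great circles, are bounded by $14K$. We evaluate $v,T,D,M$ at $(x(o),o)$. Since $0\le\psi_i'\le\ell\psi_i$ and $|\psi_i''|\le\ell^2\psi_i$,
$$|\nabla v_i|+|\nabla^2v_i|\lesssim v_i,\qquad |\nabla T|+|\nabla^2T|+|\nabla D|\lesssim\sum_iv_i. \tag{A.1}$$

The vector $T(o)$ is tangent to $\mathbb S$. For a unit tangent vector $h$, let $Jh$ be the tangential part of the derivative of $T$ along $h$. Let $\dot x_i$ be the derivative of $x_i$ along $h$. Differentiation gives
$$h^\top Jh=\sum_i\psi_i'(y_i)(h^\top x_i)(h^\top x_i+o^\top\dot x_i)+\sum_iv_i(h^\top\dot x_i-y_i). \tag{A.2}$$

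Call $o$ *regular* if $\sum_iv_i\le m$, $|T|^2\le2m\ell$, and $h^\top Jh\le-m/2$ for all unit tangent vectors $h$.

**Lemma 1.** *For every field, the regular points have measure $\lesssim m^{-\nu/2}$.*

*Proof.* By (A.1), there is $0<\eta<1$ with $1/\eta\lesssim1$ and the following property. Within distance $\eta$ of a regular point, $\sum_iv_i\le2m$, and the second derivative of $T$ along great circles is at most $m/(2\eta)$.

Let $o,o'$ be regular points at distance $r\le\eta$. Let $h$ be the initial direction from $o$ to $o'$. Taylor's formula gives
$$h^\top\{T(o')-T(o)\}\le-\frac{mr}2+\frac{mr^2}{4\eta}\le-\frac{mr}4 .$$
Hence $r\le8\sqrt{2\ell/m}$. Cover $\mathbb S$ by $O(\eta^{-\nu})$ sets of diameter at most $\eta$. The regular points in each set have measure $O((\ell/m)^{\nu/2})$. ∎

For a constant field, (A.2) gives $h^\top Jh\le-D$. By (3.1), every point with $M\ne0$ is then regular. This proves Result 1(a).

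The next lemma is where the degree of freedom is saved. Differentiating the narrow cutoff $\phi_2$ would lose a factor $\sqrt m$. We avoid this with a vector field along which $\phi_2$ is constant, in the manner of Moser (1965).

**Lemma 2.** *Let $x$ be a field and $x^0$ a constant field. Let $d_i$ bound $x_i-x_i^0$ and its first derivative. There is $C_1(\nu)$ such that, if $|d|^2\le m\ell^{-C_1}$, the vector*
$$\Xi=\int M(x(o),o)\,do-\bar M(x^0)$$
*satisfies $|\Xi|\lesssim m^{-\nu/2}|d|$ and $\max_i|\Xi_i|\lesssim m^{-\nu/2}$.*

*Proof.* Consider the fields $x^t=(1-t)x^0+tx$ for $0\le t\le1$. The support of $\phi_1$ lies in $\Omega_t=\{D\ge m,\ \sum_iv_i\le m\}$. On this set $\sum_iv_id_i\le\sqrt m\,|d|$, and so
$$|\partial_tv_i|\lesssim v_id_i,\qquad |\partial_tT|+|\nabla\partial_tT|+|\partial_tD|\lesssim\sqrt m\,|d|. \tag{A.3}$$
Also, by (A.2) and a suitable choice of $C_1$,
$$h^\top Jh\le-D+\ell^C\sqrt m\,|d|\le-m/2\qquad\text{on }\Omega_t .$$
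Thus every point of $\Omega_t$ with $\phi_2\ne0$ is regular. Lemma 1 gives the bound on $\max_i|\Xi_i|$.

The last display also gives $\|J^{-1}\|\le2/m$ on $\Omega_t$. Near $\Omega_t$, define the tangent vector field $\xi=-J^{-1}\partial_tT$. By (A.1) and (A.3), on $\Omega_t$,
$$|\xi|+|\operatorname{div}\xi|+|\partial_t\phi_1|\lesssim|d|/\sqrt m,\qquad|\nabla\phi_1|\lesssim1 .$$
By construction, $(\partial_t+\nabla_\xi)|T|^2=2T^\top(\partial_tT+J\xi)=0$. Hence $\partial_t\phi_2=-\nabla_\xi\phi_2$. Integration by parts on $\mathbb S$ gives
$$\frac{d}{dt}\int v_i\phi_1\phi_2\,do=\int\{\partial_t(v_i\phi_1)+\operatorname{div}(v_i\phi_1\xi)\}\,\phi_2\,do .$$

The integrand vanishes off the regular points, and its absolute value is $\lesssim v_i(d_i+|d|/\sqrt m)$. As a vector indexed by $i$, it therefore has norm $\lesssim|d|$. Apply Lemma 1 and integrate over $t$. ∎

**Lemma 3.** *Let $\lambda\in\mathbb R^P$ be arbitrary, let $|Z_i|\le\ell$ for all $i$, and put $x_i(o)=R(Z_i+\lambda_io)$. Then, for every $z\in\mathbb S$,*
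$$\lambda^\top\Big\{\int M(x(o),o)\,do-\bar M(x(z))\Big\}\ge-\ell^Cm^{-\nu/2}H .$$

*Proof.* With $c(u)=(1+|u|^2/K^2)^{-1/2}$, the derivative of $R$ is $c\,(I-RR^\top/K^2)$. Its second derivative has norm at most $3c^2/K$. Write $c_i=c(Z_i+\lambda_io)$. Then $c_i|\lambda_i|\le\min(|\lambda_i|,2K)$.

It follows that $x$ is a field. In Lemma 2 we may take $x^0=x(z)$ and $d_i=2\min(|\lambda_i|,K)$. Note that $|d|^2\le4KH$.

*Case 1: $4KH\le m\ell^{-C_1}$.* Split the coordinates according to whether $|\lambda_i|\le1$. Lemma 2 gives
$$|\lambda^\top\Xi|\le\sqrt H\,|\Xi|+H\max_i|\Xi_i|\lesssim m^{-\nu/2}H .$$

*Case 2: $4KH>m\ell^{-C_1}$.* Now $m\lesssim H$. For every $v\in[0,1]^P$ with sum at most $m$,
$$\sum_iv_i|\lambda_i|\le\sqrt{mH}+H\lesssim H. \tag{A.4}$$
Lemma 1 for the constant field $x(z)$ therefore gives $|\lambda^\top\bar M(x(z))|\lesssim m^{-\nu/2}H$.

It remains to bound the loss from $M(x(o),o)$. We have
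$$\dot x_i=c_i\lambda_i\{h-(h^\top x_i)x_i/K^2\},\qquad c_i\lambda_iy_i=y_i^2-c_iy_i\,o^\top Z_i\ge-K\ell .$$
The first sum in (A.2) is controlled by
$$(h^\top x_i)(h^\top x_i+o^\top\dot x_i)=(h^\top x_i)^2(1-c_i\lambda_iy_i/K^2)\le2|x_i^\perp|^2 .$$

For the second sum, $h^\top\dot x_i=\tilde c_i\lambda_i$ with $c_i^3\le\tilde c_i\le1$, because $1-|x_i|^2/K^2=c_i^2$. Put $\lambda_i'=\lambda_i\mathbf 1\{\lambda_i\ge-2\ell\}$. Then $\tilde c_i\lambda_i\le\lambda_i'+1/2$. This is immediate unless $-2\ell\le\lambda_i<0$, and in that range $(1-c_i^3)|\lambda_i|\le27/\ell$. Consequently
$$h^\top Jh\le-D+v^\top\lambda'+\tfrac12\sum_iv_i .$$

By (3.1), every point with $M^\top\lambda'<0$ is therefore regular. Lemma 1 and (A.4) give
$$\int M^\top\lambda'\,do\ge-\ell^Cm^{-\nu/2}H .$$

Finally, suppose $\lambda_i<-2\ell$. Then $|Z_i+\lambda_io|\le3|\lambda_i|/2$, so $c_i|\lambda_i|\ge\ell$ and $y_i\le-\ell/2$. Since $\tau_i\ge0$, this gives $v_i\le e^{-\ell^2/2}\le m^{-\nu/2}$. Replacing $\lambda'$ by $\lambda$ thus costs at most $m^{-\nu/2}H$. ∎

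*Proof of Result 1(b) and (c).* Write $U_i=\lambda_ie_1+Z_i$. Let $\Psi(U)=M(x,e_1)-\bar M(x)$, where $x_i=R(U_i)$.

The array $Z$ is independent of $V$. Its law is unchanged when every $Z_i$ is multiplied by the same orthogonal matrix $O$. Moreover,
$$R(Ou)=OR(u),\qquad M(Ox,Oo)=M(x,o),\qquad\bar M(Ox)=\bar M(x).$$
With $o=O^\top e_1$, we have $\lambda_ie_1+OZ_i=O(Z_i+\lambda_io)$. The average of $\Psi$ over a Haar matrix $O$ is therefore
$$\int M(x(o),o)\,do-\int\bar M(x(z))\,dz,\qquad x_i(o)=R(Z_i+\lambda_io). \tag{A.5}$$
When $\lambda=0$, this vanishes, which proves (c).

The event $\mathcal E=\{\max_i|Z_i|\le\ell\}$ is rotation invariant. So (A.5) and Lemma 3 give
$$E[\lambda^\top\Psi(U)\mathbf 1_{\mathcal E}]\ge-\ell^Cm^{-\nu/2}H,\qquad E[\Psi(Z)\mathbf 1_{\mathcal E^c}]=0 .$$

A crude bound suffices on $\mathcal E^c$. The entries of $\Psi$ lie in $[-1,1]$. Direct differentiation as in (A.3) shows that $\Psi$ is Lipschitz, from the Frobenius norm to the Euclidean norm, with constant $\lesssim\sqrt m$. This constant is at most $P$ for large $P$. Hence
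$$|\lambda^\top\{\Psi(U)-\Psi(Z)\}|\le4PH .$$
Indeed, if all $|\lambda_i|\le1$, the left side is at most $P|\lambda|^2=PH$. Otherwise $H\ge1$, and the left side is at most $2\|\lambda\|_1\le2(P+H)$.

Each coordinate of $Z_i$ has standard deviation at most $2\kappa$, so
$$\Pr(\mathcal E^c)\le2(\nu+1)P\exp\{-\ell^2/(8(\nu+1)\kappa^2)\}.$$
This decays faster than every power of $P$. For large $P$, the event $\mathcal E^c$ thus contributes at most $m^{-\nu/2}H$ in absolute value. Enlarging $C$ proves (b). ∎
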